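\documentclass[11pt,a4paper]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{a4wide}
\usepackage{enumitem}

\newcommand{\UP}{\blacktriangle}
\newcommand{\DOWN}{\blacktriangledown}
\newcommand{\Up}{\vartriangle}
\newcommand{\DM}{\mathrm{DM(RS)}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Sing}{\mathcal{S}}
\newcommand{\nort}{\mathrel{\#}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\setlist[itemize]{label=$\circ$, topsep=2pt}
\setlist[enumerate]{topsep=2pt, itemsep=1pt}
\numberwithin{equation}{section}

\begin{document}


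\title[Residuated implications for rough sets]%
{Residuated implications in completions of rough sets induced by reflexive
relations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study when the completion DM(RS) of the rough sets of a reflexive relation
can be made a commutative integral residuated lattice whose negation is the
rough complement. For an arbitrary reflexive relation, we describe all such
structures in terms of unions of neighbourhoods. If the neighbourhoods satisfy
the descending chain condition, in particular if the universe is finite, we
prove that one exists exactly when the completely join-irreducible
neighbourhoods admit a self-map with three combinatorial properties.
Distributivity is not assumed. A tolerance gives such a structure if and only
if it is an equivalence. If DM(RS) is a completely distributive and spatial
Stone algebra, such a structure exists whenever the universe is countable, but
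it need not exist for a universe of size $\aleph_1$. For finite universes, the
existence problem is NP-complete, even when DM(RS) is distributive.
\end{abstract}

\maketitle

\section{Introduction} \label{sec:intro}

Residuated lattices provide a common algebraic semantics for many-valued and
substructural logics. Their implication is tied to a conjunction by the law
$x \odot y \leq z \iff x \leq y \to z$. This paper is about the reflexive
relations whose rough sets have an implication of this kind.

Z.~Pawlak \cite{Pawl82} defined rough sets by means of an equivalence, but the
definition makes sense for any binary relation $R$ on a universe $U$. Let
$R(x) := \{y \in U \mid (x,y) \in R\}$ be the \emph{neighbourhood} of $x$.
A set $X \subseteq U$ has the lower and upper approximations
\[
X^\DOWN := \{x \in U \mid R(x) \subseteq X\}
\quad\text{and}\quad
X^\UP := \{x \in U \mid R(x) \cap X \neq \emptyset\}.
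\]
The pairs $(X^\DOWN,X^\UP)$ are the \emph{rough sets}. Under coordinatewise
inclusion they form an ordered set $\mathrm{RS}$. Replacing $X$ by its
complement $X^c$ induces the \emph{rough complement}
${\sim}(A,B) = (B^c,A^c)$.

For an equivalence, $\mathrm{RS}$ is a regular double Stone algebra
\cite{Comer93} and a product of two- and three-element chains \cite{GeWa92}.
It is also a three-valued {\L}ukasiewicz algebra \cite{Pagl97}. For a
quasiorder, $\mathrm{RS}$ is a Nelson algebra \cite{JarRad11}, and Nelson
algebras are term equivalent to a variety of residuated lattices by a theorem
of M.~Spinks and R.~Veroff \cite{SpVe08}; see also the survey
\cite{JarRadRiv24}. In both cases there is a residuated implication such that
$x \to 0 = {\sim}x$. For a tolerance, that is, a reflexive and symmetric
relation, $\mathrm{RS}$ may fail to be a lattice, although it is a regular
pseudocomplemented Kleene algebra when the tolerance comes from an irredundant
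covering \cite{JarRad14,JarRad18}.

The general reflexive case became accessible through D.~Umadevi's description
\cite{Umadevi15} of the Dedekind--MacNeille completion $\DM$ of $\mathrm{RS}$.
Assuming that $\DM$ is completely distributive and spatial, J.~J\"arvinen and
S.~Radeleczki determined when it is a Nelson algebra \cite{JarRad25}, and when
it is a regular pseudocomplemented Kleene algebra, a Stone algebra, or a
regular double Stone algebra \cite{JarRad26}. The last case led them to a new
class of relations, the \emph{clinker equivalences}.

One motivation given in \cite{JarRad26} is to have well-behaved logical
connectives for non-symmetric and non-transitive information. The connectives
treated there are negations. Here we take up implication, without fixing a
particular logic in advance. We call $\DM$ \emph{$\sim$-residuable} if it is
the lattice of some commutative integral residuated lattice in which
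$x \to 0 = {\sim}x$. These residuated lattices include MV-algebras and Nelson
algebras, and they need not be distributive. Our results for a reflexive
relation $R$ are the following.

\begin{itemize}
\item With no further assumption, the residuated structures in question
correspond bijectively to certain pairs formed by a multiplication and a
ternary relation on the unions of neighbourhoods (Theorem~\ref{thm:all}).

\item If the neighbourhoods satisfy the descending chain condition, then $\DM$
is $\sim$-residuable if and only if the completely join-irreducible
neighbourhoods have a self-map which we call an \emph{anchor map}. From it we
construct the operations explicitly, and they satisfy $x^3 = x^4$. This is our
main result (Theorem~\ref{thm:main}). The chain condition cannot be omitted.

\item If the lattice of upper approximations is complemented, then $\DM$ is
$\sim$-residuable if and only if $R$ is a clinker equivalence. The implication
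is then unique: it is the three-valued {\L}ukasiewicz implication
(Theorem~\ref{thm:complemented}). This covers all tolerances and the regular
case of \cite{JarRad26}.

\item If $\DM$ is a completely distributive and spatial Stone algebra and $U$
is countable, then $\DM$ is $\sim$-residuable. This can fail when
$|U| = \aleph_1$ (Theorem~\ref{thm:Stone}).

\item For finite $U$, deciding $\sim$-residuability from $R$ is NP-complete,
even if $\DM$ is distributive (Theorem~\ref{thm:NP}).
\end{itemize}

Two relations on $U = \{1,2,3,4\}$ from \cite[Examples~5.7 and~3.6]{JarRad26}
illustrate the problem. Their neighbourhoods $R(1),\dots,R(4)$ are
\begin{equation} \label{eq:two_examples}
U,\ \{2,3\},\ \{2,3,4\},\ \{3,4\}
\qquad\text{and}\qquad
\{1,2\},\ \{1,2,3\},\ \{3\},\ \{1,3,4\}.
\end{equation}
Both give distributive lattices. We will see that the first lattice is
$\sim$-residuable without being a Nelson algebra, whereas the second is not
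$\sim$-residuable.

The question of which lattices can be residuated goes back to M.~Ward and
R.~P.~Dilworth \cite{WaDi39}, who did not prescribe a negation. In that form
it is trivial for finite distributive lattices, where one may multiply by
taking meets. Our product formula is a modification of the twist product, which
originates in the representation of Nelson algebras by M.~Fidel and
D.~Vakarelov (see \cite{JarRadRiv24}) and is developed for residuated lattices
in \cite{BuGaMa22,TsWi06}. For weaker forms of residuation on related
structures, see \cite{ChLa22,ChRa16}. What has to be added in our setting is
control over neighbourhoods which intersect although their lattice meet is
empty.

\section{Rough approximations and disjoint pairs} \label{sec:pairs}

Throughout, $R$ is a reflexive relation on $U$. For $X \subseteq U$, let
$X^\Up := \bigcup \{R(x) \mid x \in X\}$. We write $\wp(U)^\DOWN$ and
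$\wp(U)^\UP$ for the lattices of all lower and all upper approximations, and we
set
\[
\M := \{X^\Up \mid X \subseteq U\}
\quad\text{and}\quad
\Sing := \{s \in U \mid R(s) = \{s\}\}.
\]
Thus, $\M$ consists of the unions of neighbourhoods. It is a complete lattice
with bounds $\emptyset$ and $U$, and its joins are unions. The greatest member
of $\M$ included in $X$ is $X^\circ := X^{\DOWN\Up}$, so that
$P \wedge Q = (P \cap Q)^\circ$ in $\M$. We say that $P$ \emph{overlaps} $Q$ if
$P \cap Q \neq \emptyset$. This may happen even if $P \wedge Q = \emptyset$.

The pair $({}^\Up,{}^\DOWN)$ is a Galois connection. Hence $A \mapsto A^\Up$ is
an isomorphism of $\wp(U)^\DOWN$ onto $\M$, with inverse $P \mapsto P^\DOWN$.
Since $X^{\UP c} = X^{c\DOWN}$, the map $B \mapsto B^{c\Up}$ is a dual
isomorphism of $\wp(U)^\UP$ onto $\M$. By \cite{Umadevi15},
\[
\DM = \{(A,B) \in \wp(U)^\DOWN \times \wp(U)^\UP \mid
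A^{\Up\UP} \subseteq B \text{ and } A \cap \Sing = B \cap \Sing\},
\]
with the coordinatewise order and ${\sim}(A,B) = (B^c,A^c)$.

It is convenient to have both coordinates in $\M$. The next lemma is a variant
of the disjoint representation used for tolerances in \cite{JarRad14}. For a
similar description of Kleene algebras by means of contact relations, see
\cite{CeMeMi26}.

\begin{lemma} \label{lem:pairs}
The map $(A,B) \mapsto (A^\Up,B^{c\Up})$ is an order-isomorphism of $\DM$ onto
\begin{equation} \label{eq:pairs}
\{(P,Q) \in \M \times \M \mid P \cap Q = \emptyset \text{ and }
\Sing \subseteq P \cup Q\},
\end{equation}
where $(P,Q) \leq (P',Q')$ means that $P \subseteq P'$ and $Q \supseteq Q'$. It
turns $\sim$ into the exchange of the two coordinates.
\end{lemma}

\begin{proof}
Only the two conditions defining $\DM$ need to be translated. The inclusion
$A^{\Up\UP} \subseteq B$ says that $R(x) \cap A^\Up = \emptyset$ for all
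$x \in B^c$, that is, $B^{c\Up} \cap A^\Up = \emptyset$. It implies
$A \subseteq B$, and then $A \cap \Sing = B \cap \Sing$ is equivalent to
$\Sing \subseteq A \cup B^c$. For $s \in \Sing$ and $P \in \M$ we have
$s \in P^\DOWN \iff s \in P$. So the last inclusion is equivalent to
$\Sing \subseteq A^\Up \cup B^{c\Up}$. The claim about $\sim$ is immediate.
\end{proof}

From now on we identify $\DM$ with \eqref{eq:pairs} and write its elements as
$x = (x_+,x_-)$. Then $0 = (\emptyset,U)$, $1 = (U,\emptyset)$, and
\begin{equation} \label{eq:join}
\bigvee_{i \in I} (P_i,Q_i) =
\Big(\bigcup_{i \in I} P_i,\ \big(\bigcap_{i \in I} Q_i\big)^\circ\Big).
\end{equation}
The right side belongs to \eqref{eq:pairs} because $\{s\} \in \M$ for each
$s \in \Sing$. For the same reason,
\[
\widehat{P} := (P,P^{c\circ})
\]
belongs to $\DM$ for every $P \in \M$. We write $x \nort y$ for
$x \nleq {\sim}y$.

\begin{lemma} \label{lem:basic}
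Let $x,y,x_i \in \DM$ and $P,Q \in \M$.
\begin{enumerate}[label={\rm (\roman*)}]
\item $x \nort y$ if and only if $x_+ \nsubseteq y_-$ or $y_+ \nsubseteq x_-$.
\item $(\bigvee_i x_i) \nort y$ if and only if $x_i \nort y$ for some $i$. If
$x \nort z \iff y \nort z$ for all $z$, then $x = y$.
\item $\widehat{P} \leq x$ if and only if $P \subseteq x_+$. Hence
$P \mapsto \widehat{P}$ preserves all joins, $\widehat{P} \nort x$ means that
$P \nsubseteq x_-$, and $\widehat{P} \nort \widehat{Q}$ means that $P$ overlaps
$Q$.
\item $x \wedge {\sim}x = (\emptyset,x_+ \cup x_-)$ and
$x = \widehat{x_+} \vee (x \wedge {\sim}x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Claims (i) and (ii) follow from the definition of $\nort$. If
$P \subseteq x_+$, then $x_-$ is disjoint from $P$ and so
$x_- \subseteq P^{c\circ}$. This gives (iii). The first equality in (iv)
follows from the dual of \eqref{eq:join}. For the second, note that
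$x_- \subseteq (x_+)^{c\circ}$ and hence
$(x_+)^{c\circ} \cap (x_+ \cup x_-) = x_-$.
\end{proof}

An element $j$ of a complete lattice is \emph{completely join-irreducible} if
it belongs to every set whose join is $j$. It is \emph{completely join-prime}
if $j \leq \bigvee Y$ implies $j \leq y$ for some $y \in Y$. The lattice is
\emph{spatial} if each element is a join of completely join-irreducible ones.
We denote by $\N$ the set of completely join-irreducible elements of $\M$. Each
of them is a neighbourhood.

By \cite[Propositions~4.1 and~4.4]{JarRad25}, $\DM$ is completely distributive
if and only if $\M$ is, and it is spatial if and only if both $\M$ and its dual
are. A complete lattice is completely distributive and spatial exactly when
each element is a join of completely join-prime ones, and this property is
self-dual \cite[Theorem~10.29]{Davey02}. We record the consequence.

\begin{lemma} \label{lem:cd}
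$\DM$ is completely distributive and spatial if and only if every neighbourhood
is a union of completely join-prime elements of $\M$. In this case, these
elements are exactly the members of $\N$.
\end{lemma}

\section{Residuation} \label{sec:residuation}

A \emph{multiplication} on a complete lattice is a commutative and associative
operation which distributes over arbitrary joins and has the greatest element
as its identity. It is monotone, and a product lies below each of its factors.
With $y \to z := \bigvee\{x \mid xy \leq z\}$, multiplications correspond
exactly to the ways of making the lattice a commutative integral residuated
lattice.

A multiplication $\odot$ on $\DM$ is \emph{involutive} if $x \to 0 = {\sim}x$
for all $x$, that is, if
\[
x \odot y \neq 0 \iff x \nort y.
\]
Its implication is $x \to y = {\sim}(x \odot {\sim}y)$. So $\DM$ is
$\sim$-residuable exactly when it has an involutive multiplication. In this
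section we describe all of these. A multiplication on $\M$ is denoted by
juxtaposition.

\begin{definition} \label{def:admissible}
An \emph{admissible pair} consists of a multiplication on $\M$ and a ternary
relation $\tau$ on $\M$ which is invariant under permutations of its arguments
and satisfies:
\begin{enumerate}[label={\rm (T\arabic*)}]
\item $\tau(\bigcup_{i \in I} P_i,Q,V)$ holds if and only if $\tau(P_i,Q,V)$
holds for some $i \in I$.
\item If $PQ$ overlaps $V$, then $\tau(P,Q,V)$. If $\tau(P,Q,V)$, then $Q$
overlaps $V$.
\item If $\tau(PQ,V,W)$, then $\tau(PV,Q,W)$ or $\tau(P,V,QW)$.
\item If $s \in \Sing$ and $\tau(P,Q,\{s\})$, then $s \in PQ$.
\end{enumerate}
\end{definition}

The relation $\tau$ will record which products
$\widehat{P} \odot \widehat{Q} \odot \widehat{V}$ are nonzero. Coding a product
by a ternary relation is familiar from the Routley--Meyer semantics of
relevance logic.

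\begin{theorem} \label{thm:all}
Let $R$ be any reflexive relation. The formula
\begin{equation} \label{eq:product}
x \odot y := \Big(x_+y_+,\ \bigcup\{V \in \M \mid x_+V \subseteq y_-,\
y_+V \subseteq x_-, \text{ and not } \tau(x_+,y_+,V)\}\Big)
\end{equation}
defines a bijection from the admissible pairs onto the involutive
multiplications on $\DM$. Its inverse is given by
\begin{equation} \label{eq:inverse}
PQ = (\widehat{P} \odot \widehat{Q})_+
\quad\text{and}\quad
\tau(P,Q,V) \iff \widehat{P} \odot \widehat{Q} \odot \widehat{V} \neq 0.
\end{equation}
\end{theorem}

\begin{proof}
In both directions, let $T(x,y,z)$ denote the statement
\[
x_+y_+ \nsubseteq z_- \ \text{ or } \ x_+z_+ \nsubseteq y_- \ \text{ or } \
y_+z_+ \nsubseteq x_- \ \text{ or } \ \tau(x_+,y_+,z_+).
\]
It is symmetric in $x,y,z$.

\smallskip
Suppose first that an admissible pair is given. Let $Z$ be the second
coordinate in \eqref{eq:product}. By (T1) and distributivity over joins, the
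three conditions on $V$ are preserved by unions and are inherited by smaller
members of $\M$. Thus, for $V \in \M$,
\begin{equation} \label{eq:Z}
V \nsubseteq Z \iff x_+V \nsubseteq y_- \ \text{ or } \
y_+V \nsubseteq x_- \ \text{ or } \ \tau(x_+,y_+,V).
\end{equation}
We check that $x \odot y \in \DM$. Since $\tau(x_+,y_+,Z)$ fails, $x_+y_+$ and
$Z$ are disjoint by (T2). Let $s \in \Sing \setminus x_+y_+$. By (T4),
$\tau(x_+,y_+,\{s\})$ fails. The product $x_+\{s\}$ is $\emptyset$ or $\{s\}$.
In the latter case $s \notin y_+$, for otherwise
$s \in x_+\{s\} \subseteq x_+y_+$, and therefore $s \in y_-$. So
$x_+\{s\} \subseteq y_-$ in either case, and similarly
$y_+\{s\} \subseteq x_-$. Hence $s \in Z$.

Lemma~\ref{lem:basic}(i) and \eqref{eq:Z} give
\begin{equation} \label{eq:T}
(x \odot y) \nort z \iff T(x,y,z).
\end{equation}
By \eqref{eq:join} and (T1), $T(\bigvee_i x_i,y,z)$ holds if and only if some
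$T(x_i,y,z)$ does. It follows from Lemma~\ref{lem:basic}(ii) that $\odot$ is
commutative and distributes over all joins.

In $T(1,y,z)$, each of the last two alternatives implies that $y_+$ overlaps
$z_+$, and hence that $y_+ \nsubseteq z_-$. So $T(1,y,z) \iff y \nort z$. By
\eqref{eq:T}, this shows that $1$ is the identity. It also shows that
$y \odot z \neq 0$, which means $(y \odot z) \nort 1$, is equivalent to
$y \nort z$.

To prove associativity, let $P,Q,V,W$ be the first coordinates of $x,y,z,w$.
By \eqref{eq:T} and \eqref{eq:Z}, $((x \odot y) \odot z) \nort w$ holds if and
only if at least one of the following six statements holds:
\begin{gather}
PQV \nsubseteq w_-, \quad PQW \nsubseteq z_-, \quad
PVW \nsubseteq y_-, \quad QVW \nsubseteq x_-, \label{eq:four} \\
\tau(PQ,V,W), \quad \tau(P,Q,VW). \label{eq:two}
\end{gather}
Exchanging $y$ and $z$ permutes the statements \eqref{eq:four}. Applying (T3)
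to $\tau(PQ,V,W)$ and to $\tau(VW,P,Q)$, we see that each statement in
\eqref{eq:two} implies ``$\tau(PV,Q,W)$ or $\tau(P,V,QW)$''. This is the
disjunction of \eqref{eq:two} with $y$ and $z$ exchanged, and by symmetry the
two disjunctions are equivalent. Hence
$(x \odot y) \odot z = (x \odot z) \odot y$. Together with commutativity, this
gives associativity.

Finally, $T(\widehat{P},\widehat{Q},\widehat{V})$ is equivalent to
$\tau(P,Q,V)$ by (T2). So \eqref{eq:inverse} recovers the given pair.

\smallskip
Conversely, let $\odot$ be an involutive multiplication, and define $PQ$ and
$\tau$ by \eqref{eq:inverse}. Expand $x \odot y$ by means of
Lemma~\ref{lem:basic}(iv). Each term having a factor $x \wedge {\sim}x$ or
$y \wedge {\sim}y$ has an empty first coordinate. Therefore
\[
(x \odot y)_+ = x_+y_+.
\]
Because $x \mapsto x_+$ is onto $\M$ and preserves joins, we have obtained a
multiplication on $\M$.

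The relation $\tau$ is symmetric, and it satisfies (T1) since
$P \mapsto \widehat{P}$ preserves joins. Condition (T2) follows from
Lemma~\ref{lem:basic}(iii) and
$\widehat{PQ} \leq \widehat{P} \odot \widehat{Q} \leq \widehat{Q}$. If
$s \in \Sing$ and $\tau(P,Q,\{s\})$, then
$s \notin (\widehat{P} \odot \widehat{Q})_-$ by Lemma~\ref{lem:basic}(iii), so
$s \in (\widehat{P} \odot \widehat{Q})_+$. This is (T4).

Next we prove \eqref{eq:T} for $\odot$. Its left side says that
$x \odot y \odot z \neq 0$. If this product is $0$, then
$x \odot y \leq {\sim}z$, whence $x_+y_+ \subseteq z_-$. The other two
inclusions follow in the same way, and $\tau(x_+,y_+,z_+)$ fails by
monotonicity. So $T(x,y,z)$ fails.

If the product is nonzero, expand it into eight terms by
Lemma~\ref{lem:basic}(iv). Two elements with empty first coordinates have
product $0$ by Lemma~\ref{lem:basic}(i). Hence, up to symmetry, one of
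\[
\widehat{x_+} \odot \widehat{y_+} \odot \widehat{z_+}
\quad\text{and}\quad
\widehat{x_+} \odot \widehat{y_+} \odot (\emptyset,z_+ \cup z_-)
\]
is nonzero. In the first case $\tau(x_+,y_+,z_+)$ holds, and in the second
$x_+y_+ \nsubseteq z_+ \cup z_-$. Both imply $T(x,y,z)$.

For (T3), suppose $\tau(PQ,V,W)$. Then
$\widehat{P} \odot \widehat{Q} \odot \widehat{V} \odot \widehat{W} \neq 0$, and
so $T(u,\widehat{Q},\widehat{W})$ holds for
$u := \widehat{P} \odot \widehat{V}$. Its four alternatives are: $PVQ$ overlaps
$W$; $PVW$ overlaps $Q$; $QW \nsubseteq u_-$; and $\tau(PV,Q,W)$. The first two
imply the fourth by (T2). The third says that $\widehat{QW} \nort u$, which is
$\tau(P,V,QW)$.

The pair is therefore admissible. Both $\odot$ and the operation
\eqref{eq:product} satisfy \eqref{eq:T}, so they coincide by
Lemma~\ref{lem:basic}(ii).
\end{proof}

The following condition on a multiplication on $\M$ provides a suitable $\tau$:
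\begin{equation} \tag{C} \label{eq:C}
\begin{minipage}[c]{0.88\textwidth}
If $PQ$ overlaps $VW$, then one of $P,Q,V,W$ overlaps the product of the other
three.
\end{minipage}
\end{equation}

\begin{corollary} \label{cor:C}
If $\M$ has a multiplication satisfying \eqref{eq:C}, then $\DM$ has an
involutive multiplication. If, in addition, $P^2 = P^3$ for all $P \in \M$,
then the latter can be chosen to satisfy $x^3 = x^4$.
\end{corollary}

\begin{proof}
Let $\tau(P,Q,V)$ mean that one of $P,Q,V$ overlaps the product of the other
two. Then (T1) and (T2) are clear. For (T4), the only case to check, up to
symmetry, is that $P\{s\}$ overlaps $Q$. Then $s \in P\{s\}$ and
$\{s\} \subseteq Q$, so $s \in PQ$.

If $\tau(PQ,V,W)$ holds, then, directly or by \eqref{eq:C}, one of $P,Q,V,W$
overlaps the product of the other three. If it is $Q$ or $W$, we have
$\tau(PV,Q,W)$. If it is $P$ or $V$, we have $\tau(P,V,QW)$. This proves (T3),
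and Theorem~\ref{thm:all} applies.

The same observation shows that each statement in \eqref{eq:two} now implies
one in \eqref{eq:four}, because the coordinates of an element are disjoint.
Assume that $P^2 = P^3$ holds in $\M$, and put $E := x_+x_+$. Then
$x^3 \nort w$ if and only if $E \nsubseteq w_-$ or $Ew_+ \nsubseteq x_-$. The
second alternative implies that $E$ overlaps $w_+$, so it implies the first.
Hence $x^3 = \widehat{E}$. As $EE = E$, applying this to $x^3$ in place of $x$
yields $x^9 = \widehat{E} = x^3$. Now $x^9 \leq x^4 \leq x^3$ completes the
proof.
\end{proof}

\begin{example}
The multiplication on $\M$ does not determine $\tau$. Let $U = \{1,2,3\}$,
$R(1) = R(2) = P := \{1,2\}$, and $R(3) = U$. Then $\M = \{\emptyset,P,U\}$ and
$\DM$ is a five-element chain. Condition (T2) fixes $\tau$ except at $(P,P,P)$.
If $PP = P$, then $\tau(P,P,P)$ must hold, and we obtain the Nelson product. If
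$PP = \emptyset$, both choices are admissible, and the one in which
$\tau(P,P,P)$ holds gives the five-valued {\L}ukasiewicz product. So there are
exactly three involutive multiplications.
\end{example}

\section{Anchor maps} \label{sec:anchors}

We now replace admissible pairs by a single map on $\N$. Let $\M$ be spatial.
Given $\lambda \colon \N \to \N$ and $N,N' \in \N$, we write
\[
N[N'] := \bigcup\{L \in \N \mid L \subseteq N \text{ and }
\lambda(L) \subseteq \lambda(N) \cap \lambda(N')\}.
\]

\begin{definition} \label{def:anchor}
The map $\lambda$ is an \emph{anchor map} if the following hold for all
$N,N',N_i \in \N$:
\begin{enumerate}[label={\rm (A\arabic*)}]
\item $N \subseteq \lambda(N) = \lambda(\lambda(N))$.
\item If $N \subseteq \bigcup_{i \in I} N_i$, then
$N \subseteq \bigcup_{i \in I} N_i[N]$.
\item If $N$ overlaps $N'$, then $N[N']$ overlaps $N'$ or $N'[N]$ overlaps $N$.
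\end{enumerate}
We call $\lambda(N)$ the \emph{anchor} of $N$.
\end{definition}

The anchor of $N$ is meant to be the least element of $\M$ which acts on $N$ as
an identity.

\begin{proposition} \label{prop:sufficient}
Let $\M$ be spatial and let $\lambda$ be an anchor map. Then
\begin{equation} \label{eq:anchor_product}
PQ := \bigcup\{L \in \N \mid
(L \subseteq P \text{ and } \lambda(L) \subseteq Q) \text{ or }
(L \subseteq Q \text{ and } \lambda(L) \subseteq P)\}
\end{equation}
is a multiplication on $\M$ satisfying \eqref{eq:C} and $P^2 = P^3$. Hence
$\DM$ has an involutive multiplication with $x^3 = x^4$.
\end{proposition}

\begin{proof}
The operation is commutative and monotone, $PQ \subseteq P \cap Q$ by (A1), and
$PU = P$ by spatiality.

Every anchor $A$ is completely join-prime. By spatiality, it suffices to
consider an inclusion $A \subseteq \bigcup_i N_i$ with $N_i \in \N$. By (A2),
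$A$ is covered by sets $L \in \N$, each included in some $N_i$, such that
$L \subseteq \lambda(L) \subseteq \lambda(A) = A$. Being completely
join-irreducible, $A$ equals one of these sets.

Let $P = \bigcup_i P_i$, and let $L$ occur in \eqref{eq:anchor_product}. If
$L \subseteq Q$ and $\lambda(L) \subseteq P$, then $\lambda(L) \subseteq P_i$
for some $i$, and so $L \subseteq P_iQ$. Suppose instead that $L \subseteq P$
and $\lambda(L) \subseteq Q$. Apply (A2) to $L$ and to the members of $\N$
included in some $P_i$. We find that $L$ is covered by sets $L' \in \N$ such
that $L' \subseteq P_i$ for some $i$ and
$\lambda(L') \subseteq \lambda(L) \subseteq Q$. Hence
$PQ = \bigcup_i P_iQ$.

Next we show that
\begin{equation} \label{eq:triple}
(PQ)V = \bigcup\{L \in \N \mid \text{one of $P,Q,V$ includes $L$ and the
other two include $\lambda(L)$}\}.
\end{equation}
Take $L$ from the right side. If $L \subseteq V$ and
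$\lambda(L) \subseteq P \cap Q$, then $\lambda(L) \subseteq PQ$ by (A1). In the
other two cases, $L \subseteq PQ$ and $\lambda(L) \subseteq V$. Thus
$L \subseteq (PQ)V$.

Conversely, let $L$ occur in the union defining $(PQ)V$. If $L \subseteq V$ and
$\lambda(L) \subseteq PQ$, then $L$ occurs on the right side of
\eqref{eq:triple}. Otherwise $L \subseteq PQ$ and $\lambda(L) \subseteq V$.
Write $PQ = \bigcup_i N_i$ as in \eqref{eq:anchor_product}. By (A2), $L$ is
covered by sets $L' \subseteq N_i$ with
$\lambda(L') \subseteq \lambda(N_i) \cap \lambda(L)$, and all of these occur on
the right side. This proves \eqref{eq:triple}. It yields associativity and
$P^3 = \bigcup\{L \in \N \mid \lambda(L) \subseteq P\} = P^2$.

Finally, let $PQ$ overlap $VW$. By symmetry, we may assume that there are
overlapping $N,N' \in \N$ with $N \subseteq P$, $\lambda(N) \subseteq Q$,
$N' \subseteq V$, and $\lambda(N') \subseteq W$. By (A3) and symmetry, we may
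also assume that $N[N']$ overlaps $N'$. Since $N[N'] \subseteq PQW$ by
\eqref{eq:triple}, $V$ overlaps $PQW$. So \eqref{eq:C} holds, and the last
claim follows from Corollary~\ref{cor:C}.
\end{proof}

For the converse we use the following condition:
\begin{equation} \tag{DCC} \label{eq:DCC}
\text{$\M$ is spatial and $\N$ has no infinite strictly descending sequence.}
\end{equation}
It holds whenever the neighbourhoods satisfy the descending chain condition.
Indeed, a neighbourhood outside $\N$ is a union of strictly smaller
neighbourhoods, so spatiality follows by induction. In particular,
\eqref{eq:DCC} holds if every $R(x)$ is finite.

\begin{theorem} \label{thm:main}
Let $R$ be a reflexive relation satisfying \eqref{eq:DCC}. The following are
equivalent:
\begin{enumerate}[label={\rm (\roman*)}]
\item $\DM$ is $\sim$-residuable.
\item $\DM$ has an involutive multiplication satisfying $x^3 = x^4$.
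\item There is an anchor map on $\N$.
\end{enumerate}
\end{theorem}

\begin{proof}
The implication $\mathrm{(iii)}\Rightarrow\mathrm{(ii)}$ is
Proposition~\ref{prop:sufficient}, and $\mathrm{(ii)}\Rightarrow\mathrm{(i)}$
is trivial.

\smallskip\noindent
$\mathrm{(i)}\Rightarrow\mathrm{(iii)}$: Take an admissible pair by
Theorem~\ref{thm:all}. For $N \in \N$, let
\[
F_N := \{P \in \M \mid PN = N\}.
\]
This set contains $U$, is upward closed, and is closed under products. If
$P \in F_N$, then $N = \bigcup\{LN \mid L \in \N,\ L \subseteq P\}$, and so $P$
includes a member of $F_N \cap \N$. Choose a minimal member $A$ of
$F_N \cap \N$. For any $P \in F_N$, the product $PA \subseteq A$ includes a
member of $F_N \cap \N$, which must be $A$. Hence $A = PA \subseteq P$. So $A$
is the least element of $F_N$, and $AA = A$. We put $\lambda(N) := A$. Thus,
\begin{equation} \label{eq:least}
PN = N \iff \lambda(N) \subseteq P.
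\end{equation}
We have $N = \lambda(N)N \subseteq \lambda(N)$ for all $N \in \N$, and $AA = A$
gives $\lambda(A) \subseteq A$. This proves (A1).

Let $E \in \M$ satisfy $EE = E$. We show by well-founded induction on
$N \in \N$ that
\[
EN \subseteq \bigcup\{L \in \N \mid L \subseteq N \text{ and }
\lambda(L) \subseteq E\}.
\]
If $EN = N$, then $N$ itself occurs on the right by \eqref{eq:least}.
Otherwise $EN \subsetneq N$, and the induction hypothesis applies to every term
of
\[
EN = E(EN) = \bigcup\{EN' \mid N' \in \N \text{ and } N' \subseteq EN\}.
\]
Now take $E = \lambda(N)\lambda(N')$. Then $EE = E$,
$E \subseteq \lambda(N) \cap \lambda(N')$, and $EN = \lambda(N')N$. We obtain
\begin{equation} \label{eq:key}
\lambda(N')N \subseteq N[N'] \quad\text{for all } N,N' \in \N.
\end{equation}

If $N \subseteq \bigcup_i N_i$, then
$N = \lambda(N)N \subseteq \bigcup_i \lambda(N)N_i \subseteq \bigcup_i N_i[N]$
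by \eqref{eq:key}. This is (A2).

Suppose that $N$ overlaps $N'$, and let $A = \lambda(N)$ and
$A' = \lambda(N')$. As $A'N' = N'$ overlaps $N = NA$, (T2) gives
$\tau(NA,A',N')$. By (T3), we have $\tau(NA',A,N')$ or $\tau(N,A',AN')$. By
(T2) again, $NA'$ overlaps $N'$ or $AN'$ overlaps $N$. Together with
\eqref{eq:key}, this proves (A3).
\end{proof}

\begin{remark} \label{rem:Nelson}
For spatial $\M$, the identity is an anchor map exactly when all members of
$\N$ are completely join-prime and any two overlapping members include a common
member. This is the case for every quasiorder. Then \eqref{eq:anchor_product}
is the meet of $\M$, and the resulting operation is the usual Nelson product
\[
x \odot y = \big(x_+ \wedge y_+,\
(x_+ \Rightarrow y_-) \wedge (y_+ \Rightarrow x_-)\big),
\]
where $\Rightarrow$ is the relative pseudocomplement of $\M$. Conversely, Nelson
residuated lattices satisfy $x = x^2 \vee (x \wedge {\sim}x)$, as their twist
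representation shows. This identity gives $PP = P$ in $\M$. Under
\eqref{eq:DCC}, the anchor map \eqref{eq:least} is then the identity.
\end{remark}

\begin{example} \label{ex:small}
(a) If $\M$ is spatial and $U \in \N$, the constant map with value $U$ is an
anchor map, because $N[N'] = N$. Here \eqref{eq:anchor_product} is the familiar
drastic product. This applies to the first relation in \eqref{eq:two_examples}.
For that relation, $\{2,3\}$ and $\{3,4\}$ overlap without including a common
neighbourhood, so $\DM$ is not a Nelson algebra. It also applies to the relation
on $U = \{1,2,3,4\}$ with neighbourhoods $\{1,2\}$, $\{2,3\}$, $\{1,3\}$, $U$,
for which $\M$, and hence $\DM$, is not distributive.

(b) For the second relation in \eqref{eq:two_examples}, $\N$ consists of
$\{1,2\}$, $\{3\}$, and $\{1,3,4\}$. The first and last sets are maximal, so
each would be its own anchor. Their intersection $\{1\}$ is nonempty and
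includes no member of $\N$. Hence (A3) cannot hold, and $\DM$ is not
$\sim$-residuable.
\end{example}

In the setting of \cite{JarRad26}, condition (A2) becomes a condition on the
order of $\N$.

\begin{lemma} \label{lem:order}
Let $\DM$ be completely distributive and spatial. Then {\rm (A2)} is equivalent
to:
\begin{equation} \tag{$\text{A2}^\circ$} \label{eq:A2o}
\begin{minipage}[c]{0.86\textwidth}
If $N \subseteq N'$ in $\N$, there is $L \in \N$ with
$N \subseteq L \subseteq N'$ and
$\lambda(L) \subseteq \lambda(N) \cap \lambda(N')$.
\end{minipage}
\end{equation}
In particular, every monotone map satisfies {\rm (A2)}. If $\lambda$ is an
anchor map, then $\lambda(N)$ and $\lambda(N')$ are comparable in each of the
following cases:
\begin{enumerate}[label={\rm (\alph*)}]
\item $N'$ is an upper cover of $N$ in $\N$;
\item $N$ and $N'$ are overlapping minimal elements of $\N$.
\end{enumerate}
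\end{lemma}

\begin{proof}
The equivalence holds because the members of $\N$ are completely join-prime.
For a monotone map, take $L = N$. In case (a), the set $L$ in \eqref{eq:A2o} is
$N$ or $N'$, and either choice makes the anchors comparable. In case (b), we may
assume by (A3) that $N[N'] \neq \emptyset$. Minimality of $N$ then gives
$\lambda(N) \subseteq \lambda(N')$.
\end{proof}

To build examples, we prescribe the order of $\N$ and the overlaps. The device
of using one point for each required overlap is similar to the one in
\cite{JarRad18}.

\begin{lemma} \label{lem:construction}
Let $X$ be an ordered set and $G$ a tolerance on $X$. Put $U := G$,
\[
N_z := \{(x,y) \in G \mid x \leq z \text{ or } y \leq z\} \ \text{ for } z \in X,
\quad\text{and}\quad R((x,y)) := N_x.
\]
Then $R$ is reflexive, $\DM$ is completely distributive and spatial, and
$z \mapsto N_z$ is an order-isomorphism of $X$ onto $\N$. Moreover, $N_z$
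overlaps $N_w$ if and only if $(x,y) \in G$ for some $x \leq z$ and $y \leq w$.
\end{lemma}

\begin{proof}
Reflexivity is clear, and the neighbourhoods are exactly the sets $N_z$. We have
$(z,z) \in N_w \iff z \leq w \iff N_z \subseteq N_w$. Hence every $N_z$ is
completely join-prime, and Lemma~\ref{lem:cd} applies. The last claim follows
from the reflexivity and symmetry of $G$.
\end{proof}

When using this lemma, we regard an anchor map as a map on $X$.

\begin{example} \label{ex:noDCC}
The chain condition in Theorem~\ref{thm:main} is needed, even when $\DM$ is
completely distributive and spatial. Let $X$ have the elements $a$, $b$,
$u_\infty$, and $u_n,w_n,p_n$ for $n \geq 0$, with the order generated by
\[
a,b < u_\infty < \dots < u_1 < u_0, \qquad a,b < w_n, \qquad u_n,w_n < p_n.
\]
Apply Lemma~\ref{lem:construction} with $G = X \times X$. Put
$\lambda(a) = \lambda(b) = u_\infty$ and $\lambda(w_n) = p_n$, and let $\lambda$
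fix the other elements. This map is monotone and satisfies (A1). It satisfies
(A3) because any two neighbourhoods overlap, every element is above $a$ or $b$,
and $u_\infty$ is below every anchor. So \eqref{eq:anchor_product} is a
multiplication satisfying \eqref{eq:C}.

Define a reflexive relation $R'$ by replacing every neighbourhood
$N_{u_\infty}$ of $R$ by $N_{u_0}$. Its lattice $\M'$ consists of the unions of
the sets $N_z$ with $z \neq u_\infty$, and these sets are completely join-prime.
Let $P,Q \in \M'$. If $PQ$ includes $N_{u_\infty}$, then so do $P$ and $Q$. In
that case both include $N_{u_n}$ for some $n$, and so does $PQ$. Thus $\M'$ is
closed under the multiplication. By Corollary~\ref{cor:C}, the completion
determined by $R'$ is $\sim$-residuable.

Suppose that $R'$ has an anchor map $\mu$ on $X \setminus \{u_\infty\}$. By
Lemma~\ref{lem:order}(a), $\mu(a)$ is comparable with
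$\mu(w_n) \in \{w_n,p_n\}$. Hence $\mu(a) \leq p_n$ for all $n$, which forces
$\mu(a) = a$. Likewise $\mu(b) = b$, contradicting Lemma~\ref{lem:order}(b).
\end{example}

\section{Regularity and tolerances} \label{sec:regular}

Following \cite{JarRad26}, a reflexive relation is a \emph{clinker equivalence}
if the covering $\{\{x\}^\UP \mid x \in U\}$ is irredundant, that is, each of
its members contains a point belonging to no other member. Our next theorem
needs neither distributivity nor a chain condition.

\begin{theorem} \label{thm:complemented}
Let $R$ be a reflexive relation such that $\wp(U)^\UP$ is a complemented
lattice. Then $\DM$ is $\sim$-residuable if and only if $R$ is a clinker
equivalence. In this case, $\DM$ is a product of two- and three-element chains,
and its only involutive multiplication is the coordinatewise {\L}ukasiewicz
product.
\end{theorem}

\begin{proof}
The lattice $\M$ is complemented, being dually isomorphic to $\wp(U)^\UP$.
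Suppose that an admissible pair is given, and let $Q$ be a complement of $P$ in
$\M$. As in \cite{WaDi39}, we have $PQ \subseteq P \wedge Q = \emptyset$, and
hence $P = P(P \cup Q) = PP$ and $Q = QQ$. If $P$ overlapped $Q$, then (T2)
would give $\tau(Q,Q,P)$, that is, $\tau(PP,Q,Q)$. By (T3), $\tau$ would hold
for a triple containing $PQ = \emptyset$, contrary to (T2). Thus $Q = P^c$.

So $\M$ is closed under unions and set-theoretical complements. It therefore
consists of all unions of classes of an equivalence $E$. Each class $C$ is an
atom of $\M$, so $C = R(z_C)$ for some $z_C$. For $x \in C$, the set
$\{x\}^\UP = \{y \mid C \subseteq R(y)\}$ depends only on $C$. Also,
$z_C \in \{x'\}^\UP$ if and only if $x' \in C$. Hence $R$ is a clinker
equivalence.

Conversely, let $R$ be a clinker equivalence, and let $E$ be the kernel of the
map $x \mapsto \{x\}^\UP$. Every $R(z) = \{x \mid z \in \{x\}^\UP\}$ is a union
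of $E$-classes. If $z$ lies in $\{x\}^\UP$ and in no other member of the
covering, then $R(z)$ is the class of $x$. So $\M$ again consists of all unions
of $E$-classes. By Lemma~\ref{lem:pairs}, $\DM$ is the product, over the classes
$C$, of the chains
\[
(\emptyset,C) < (\emptyset,\emptyset) < (C,\emptyset),
\]
where the middle element is omitted if $C = \{s\}$ with $s \in \Sing$. Denote
the three elements by $0,\frac12,1$. Then $\sim$ acts as $a \mapsto 1-a$, and
the {\L}ukasiewicz product $\max(0,a+b-1)$ is an involutive multiplication.

It remains to prove uniqueness. We saw that every admissible pair satisfies
$PP = P$. Hence $P \cap Q = (P \cap Q)^2 \subseteq PQ \subseteq P \cap Q$ for
all $P,Q \in \M$. By (T2), $\tau$ holds for three classes exactly when they are
equal, and by (T1) this determines $\tau$. Now apply Theorem~\ref{thm:all}.
\end{proof}

\begin{corollary}
Let $\DM$ be a spatial and completely distributive regular pseudocomplemented
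Kleene algebra. Then it is $\sim$-residuable if and only if it is a regular
double Stone algebra.
\end{corollary}

\begin{proof}
By \cite[Theorem~4.3]{JarRad26}, the assumption implies that $\wp(U)^\UP$ is a
Boolean lattice. By \cite[Proposition~6.9]{JarRad26}, $\DM$ is a spatial and
completely distributive regular double Stone algebra exactly when $R$ is a
clinker equivalence. Apply Theorem~\ref{thm:complemented}.
\end{proof}

\begin{corollary} \label{cor:tolerance}
Let $R$ be any tolerance. Then $\DM$ is $\sim$-residuable if and only if $R$ is
an equivalence.
\end{corollary}

\begin{proof}
For a tolerance, $\wp(U)^\UP$ is an ortholattice \cite{JarRad14}, so
Theorem~\ref{thm:complemented} applies. Every equivalence is a clinker
equivalence. Conversely, let $R$ be a symmetric clinker equivalence and let $E$
be as in the preceding proof. If a class $C = R(z_C)$ is included in $R(x)$,
then $z_C \in R(x)$, and so $x \in R(z_C) = C$. Hence $R(x)$ is the $E$-class of
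$x$.
\end{proof}

\section{Stone algebra} \label{sec:Stone}

A \emph{Stone algebra} is a pseudocomplemented distributive lattice satisfying
$x^* \vee x^{**} = 1$. By \cite[Theorem~5.5]{JarRad26}, a completely
distributive and spatial $\DM$ is a Stone algebra if and only if
\begin{equation} \tag{St1} \label{eq:St1}
\begin{minipage}[c]{0.88\textwidth}
for all $x,y,p \in U$ with $\{x\}^\UP \cup \{y\}^\UP \subseteq \{p\}^\UP$, some
$z \in U$ satisfies $\{z\}^\UP \subseteq \{x\}^\UP \cap \{y\}^\UP$.
\end{minipage}
\end{equation}
We first express this in terms of $\N$.

\begin{lemma} \label{lem:Stone}
Let $\DM$ be completely distributive and spatial. It is a Stone algebra if and
only if any two overlapping members of $\N$ have an upper bound in $\N$.
\end{lemma}

\begin{proof}
The inclusion $\{x\}^\UP \subseteq \{p\}^\UP$ means that every neighbourhood
containing $x$ contains $p$. Each $N \in \N$ is completely join-prime, so it has
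a point $c_N$ lying in no neighbourhood that fails to include $N$. (Such points
form the \emph{core} of $N$ in the sense of \cite{JarRad25}.) Then
$\{c_N\}^\UP \subseteq \{p\}^\UP$ if and only if $p \in N$.

Assume \eqref{eq:St1} and let $p \in N \cap N'$. There is $z$ with
$\{z\}^\UP \subseteq \{c_N\}^\UP \cap \{c_{N'}\}^\UP$. A member of $\N$
containing $z$ contains $c_N$ and $c_{N'}$, so it includes $N$ and $N'$.

Conversely, let $\{x\}^\UP \cup \{y\}^\UP \subseteq \{p\}^\UP$. Choose
$N,N' \in \N$ with $x \in N$ and $y \in N'$. Both contain $p$, so by assumption
they have an upper bound $L \in \N$. Then $z = c_L$ is as required in
\eqref{eq:St1}.
\end{proof}

\begin{theorem} \label{thm:Stone}
\leavevmode
\begin{enumerate}[label={\rm (\roman*)}]
\item Let $R$ be a reflexive relation on a finite or countable set. If $\DM$ is
a completely distributive and spatial Stone algebra, then it is
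$\sim$-residuable.
\item There is a reflexive relation on a set of size $\aleph_1$ such that $\DM$
is a completely distributive and spatial Stone algebra which is not
$\sim$-residuable.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Call two members of $\N$ equivalent if they have an upper bound in $\N$.
This relation is transitive by Lemma~\ref{lem:Stone}, because two upper bounds
of the same member overlap. Its classes are directed, and overlapping members
are equivalent.

Each class is countable, so it has a cofinal sequence
$A_0 \subseteq A_1 \subseteq \cdots$. For $N$ in this class, let $\lambda(N)$ be
the first $A_n$ including $N$. Then $\lambda$ satisfies (A1). It is monotone, so
it satisfies (A2) by Lemma~\ref{lem:order}. If $N$ overlaps $N'$, their anchors
are comparable, say $\lambda(N) \subseteq \lambda(N')$. Then $N[N'] = N$, and
(A3) holds. The claim follows from Proposition~\ref{prop:sufficient}, which
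does not require the chain condition.

\smallskip
(ii) Let $X$ consist of the finite subsets of $\omega_1$, ordered by inclusion,
and of additional minimal elements $a_1,a_2,\ldots$, where
\[
a_k < s \iff |s| \geq k
\]
for every finite $s \subseteq \omega_1$. Apply Lemma~\ref{lem:construction} with
$G = X \times X$. Then $|U| = \aleph_1$ and \eqref{eq:DCC} holds. Since $X$ is
directed, $\DM$ is a Stone algebra by Lemma~\ref{lem:Stone}.

Suppose that $\lambda$ is an anchor map. By (A1), every finite set is included
in a finite set fixed by $\lambda$. So, for each $n$, the fixed sets with at
least $n$ elements cover $\omega_1$, and there are uncountably many of them.
Consequently, for arbitrarily large $k$ there are infinitely many fixed sets of
size $k$.

Take such a $k$. Every set of size $k$ is an upper cover of $a_k$. By
Lemma~\ref{lem:order}(a), $\lambda(a_k)$ is comparable with infinitely many sets
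of size $k$. A finite set of size at least $k$ is comparable with only finitely
many of them. Hence $\lambda(a_k) = a_k$. Two different values of $k$ now
contradict Lemma~\ref{lem:order}(b). By Theorem~\ref{thm:main}, $\DM$ is not
$\sim$-residuable.
\end{proof}

\section{Complexity} \label{sec:complexity}

For finite $U$, the lattice $\DM$ may be exponentially larger than $U$, whereas
an anchor map has at most $|U|$ arguments. Nevertheless, deciding whether there
is one is hard.

\begin{theorem} \label{thm:NP}
It is NP-complete to decide, given a reflexive relation $R$ on a finite set,
whether $\DM$ is $\sim$-residuable. The problem remains NP-complete for
relations such that $\DM$ is distributive and every chain in $\N$ has at most
four elements.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, the question is whether an anchor map exists. The set
$\N$ can be computed in polynomial time, since $R(x) \in \N$ if and only if
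$R(x)$ is not the union of the strictly smaller neighbourhoods. For a given map
$\lambda$, conditions (A1) and (A3) can be checked directly. Condition (A2)
fails if and only if there are $N \in \N$ and $u \in N$ such that
\[
N \subseteq \bigcup\{N' \in \N \mid u \notin N'[N]\},
\]
which can also be checked in polynomial time. So the problem is in NP.

For hardness, we reduce from satisfiability. The reduction is in the spirit of
list homomorphisms to reflexive graphs \cite{FeHe98}: certain elements choose
their anchors from lists, and the choices have to be comparable. Take a formula
in conjunctive normal form with at least two clauses, all nonempty. Let $I$ be
the disjoint union of its variables and its clauses, and denote by $\bar{l}$ the
negation of a literal $l$. The set $X$ has the following elements:
\begin{itemize}
\item an element $o$, and elements $a_i,b_i,c_i$ for each $i \in I$;
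\item the literals $v$ and $\bar{v}$ for each variable $v$;
\item a pair $(C,l)$ for each clause $C$ and each literal $l$ of $C$;
\item two elements $y',y''$ for each
$y \in \{o\} \cup \{b_i,c_i \mid i \in I\}$.
\end{itemize}
Its order is generated by
\begin{gather*}
o,a_i < b_i,c_i, \qquad b_v,c_v < v,\bar{v}, \qquad b_C,c_C < (C,l), \qquad
y < y',y'', \\
k < (C,l) \quad\text{for every literal } k \neq \bar{l}.
\end{gather*}
Let $G$ be the least tolerance on $X$ containing the pairs $(o,a_i)$ for all
$i \in I$ and the pairs $(a_v,a_C)$ for all variables $v$ and clauses $C$. The
relation $R$ of Lemma~\ref{lem:construction} can be computed in polynomial time,
$\DM$ is distributive, and the chains of $X$ have at most four elements. We show
that an anchor map exists if and only if the formula is satisfiable.

\smallskip
Let $\lambda$ be an anchor map. It fixes all maximal elements. If $y$ is one of
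$o,b_i,c_i$, then by Lemma~\ref{lem:order}(a), $\lambda(y)$ is comparable with
both maximal elements $y'$ and $y''$. Hence $\lambda(y) = y$. By
Lemma~\ref{lem:order}(b), $\lambda(a_i)$ is comparable with $o$, so
$\lambda(a_i) \neq a_i$. Therefore $\lambda(a_i)$ lies above one of the two
upper covers $b_i,c_i$ of $a_i$. By Lemma~\ref{lem:order}(a) it is comparable
with both, so it lies above both.

It follows that $\lambda(a_C) = (C,l_C)$ for some literal $l_C$ of $C$, and that
$\lambda(a_v)$ is $v$, $\bar{v}$, or a pair. By Lemma~\ref{lem:order}(b),
$\lambda(a_v)$ is comparable with every $(C,l_C)$. There are at least two of
these pairs, and all pairs are maximal. Hence
\begin{equation} \label{eq:literal}
\lambda(a_v) \in \{v,\bar{v}\}
\quad\text{and}\quad
\lambda(a_v) < (C,l_C) \text{ for all } C.
\end{equation}
Declare the literals $\lambda(a_v)$ true. By \eqref{eq:literal}, none of them is
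the negation of any $l_C$. So every $l_C$ is true and the formula is satisfied.

\smallskip
Conversely, fix a satisfying assignment. Let $\lambda(a_v)$ be the true one of
$v$ and $\bar{v}$, let $\lambda(a_C) = (C,l_C)$ for a true literal $l_C$ of $C$,
and let $\lambda$ fix all other elements. Clearly (A1) holds.

For \eqref{eq:A2o}, let $x \leq y$. If $x = y$ or $\lambda(x) = x$, then $x$ is
a suitable intermediate element. Otherwise $x = a_i < y$. One of $b_i,c_i$ is
then below $y$, and it is suitable because it is fixed and lies below
$\lambda(a_i)$.

For (A3), suppose that $N_x$ overlaps $N_y$. The element $o$ is below every
element other than the $a_i$, and in particular below every anchor. Moreover,
$N_o$ overlaps every neighbourhood. So, if $x$ is not one of the $a_i$, then
$N_x[N_y]$ includes $N_o$ and overlaps $N_y$. The same applies with $x$ and $y$
exchanged, and the case $x = y$ is trivial. By the definition of $G$, the only
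remaining case, up to symmetry, is $x = a_v$ and $y = a_C$. The true literal
$\lambda(a_v)$ is not the negation of $l_C$, so $\lambda(a_v) < \lambda(a_C)$.
Hence $N_x[N_y] = N_x$, and (A3) holds.
\end{proof}

Conditions such as \eqref{eq:St1} are first-order sentences about $R$ and can be
tested in polynomial time. Unless $\mathrm{P} = \mathrm{NP}$, no such sentence
describes $\sim$-residuability, even in the finite distributive case.

The {\L}ukasiewicz and Nelson implications are determined by the relation alone.
Our last result shows that this cannot be achieved in general.

\begin{corollary} \label{cor:invariant}
There is a reflexive relation $R$ on a finite set $U$ such that $\DM$ is
distributive and $\sim$-residuable, but no involutive multiplication on $\DM$ is
invariant under all automorphisms of $(U,R)$.
\end{corollary}

\begin{proof}
Apply the preceding construction to the formula with one variable $v$ and two
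copies of the clause $v \vee \bar{v}$. It is satisfiable. Exchanging $v$ with
$\bar{v}$, and $(C,v)$ with $(C,\bar{v})$ for both clauses $C$, preserves the
order of $X$ and the tolerance $G$. This induces an automorphism $\sigma$ of
$(U,R)$ which fixes $N_{a_v}$. If an involutive multiplication were invariant
under $\sigma$, then the anchor map obtained from it by \eqref{eq:inverse} and
\eqref{eq:least} would commute with $\sigma$. So $\sigma$ would fix the anchor
of $N_{a_v}$, contrary to \eqref{eq:literal}.
\end{proof}

\section*{Concluding remarks and future work}

Under \eqref{eq:DCC}, anchor maps account for every reflexive relation whose
completion has a commutative integral residuation with negation $\sim$. The
Nelson algebras arise from the identity map. The completely distributive and
spatial Stone algebras on countable universes arise from maps onto chains, and
the reduction in Section~\ref{sec:complexity} shows how much more involved the
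general finite case is.

Two questions remain open. Without \eqref{eq:DCC}, Theorem~\ref{thm:all} still
describes all involutive multiplications, but by Example~\ref{ex:noDCC} anchor
maps no longer decide their existence. It would be interesting to know whether
a criterion using filters of $\N$ as anchors can take their place in the
completely distributive and spatial case. Secondly, we have assumed
commutativity throughout. We do not know whether a finite $\DM$ can have a
non-commutative integral residuation with both negations equal to $\sim$ without
being $\sim$-residuable.

\end{document}
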